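\documentclass[letterpaper,10pt]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{aplemma}{Lemma}
\renewcommand{\theaplemma}{A.\arabic{aplemma}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rc}{\rho_{\mathrm{c}}}
\newcommand{\lJ}{l_{\mathrm{J}}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\LARGE\bf Exact Jamming Tolerance of Time-Triggered Zero-Input Control\\
When the Unstable Eigenvalues Have Modulus at Least $\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much jamming a stabilizable discrete-time linear plant can withstand under the best possible controller. A packet exchange is attempted at every step, a failed exchange leaves the plant without input, and the attacker observes the state. If every unstable eigenvalue has modulus at least $\sqrt2$, the critical ratio of failed exchanges equals the smallest ratio of input rank to dimension among the unstable quotients of the plant. Below it, the quadratic design of Cetinkaya, Ishii, and Hayakawa, applied to the unstable part, is feasible. Above it, a single attack strategy forces exponential divergence under all controllers, including nonlinear ones with memory. The constant $\sqrt2$ cannot be lowered. For a single-input plant with $\nu$ eigenvalues outside the unit circle and none on it, the critical ratio is $1/\nu$ as soon as the product of their moduli is at least $\sqrt{e\nu}$, and the order $\sqrt\nu$ is optimal.
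\end{abstract}

\section{Introduction}

A jammer with limited resources is commonly described by the fraction of communication that it can block \cite{dt}. Cetinkaya, Ishii, and Hayakawa \cite{cih15} combined this description with random packet losses for the plant $x(t+1)=Ax(t)+Bu(t)$, whose input is zero after a failed exchange. Their event-triggered controller handles an overall failure ratio $\rho$ whenever there exist a gain $K$, a matrix $P>0$, and scalars $\beta\in(0,1)$, $\varphi\geq1$ with
\begin{align}
&(A+BK)\T P(A+BK)\leq\beta P,\qquad A\T PA\leq\varphi P,\label{eq:lmi}\\
&(1-\rho)\ln\beta+\rho\ln\varphi<0.\label{eq:rate}
\end{align}
These conditions use one static gain and one quadratic function, and they ignore the order of the failures. One would therefore expect a controller that is nonlinear, or that tracks the attacker's remaining budget, to tolerate more. In this paper we ask when this is so.

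We show that, when exchanges are attempted at every step, no controller has a higher tolerance unless the plant has an eigenvalue with $1\leq|\lambda|<\sqrt2$. Here (\ref{eq:lmi}), (\ref{eq:rate}) are applied to the unstable part of the plant. Without such eigenvalues, the critical ratio is a fraction determined by ranks and dimensions. For almost every such plant with $m$ inputs and $\nu\geq m$ unstable eigenvalues, it is $m/\nu$. The constant $\sqrt2$ is exact: for each $c\in(1,\sqrt2)$ we construct a plant with all eigenvalues of modulus $c$ on which the design can be beaten. For a single input and no eigenvalue on the unit circle, it suffices that the product $M$ of the unstable moduli be at least $\sqrt{e\nu}$, so the individual modes may be only slightly unstable. This bound is optimal up to a constant factor.

The closest earlier results concern linear gains. The journal version \cite{cih17} of \cite{cih15} gives a sufficient condition for an attack to destabilize a given gain, and \cite{cih19} sharpens the stability analysis of a given gain through linear programming. In continuous time, Chitour and Sigalotti \cite{cs} found planar plants that no linear gain stabilizes when the input is active for too small a fraction of time. For independent random losses and a single input, the critical loss probability for mean-square stabilization is $1/M^2$ \cite{elia,ishii}. In contrast, the critical jamming ratio stops decreasing once $M$ reaches $\sqrt{e\nu}$. Predictors placed at the actuator \cite{ft} lead to a different problem, which we do not consider.

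The main difficulty is to find an attack that defeats every controller while keeping to its budget on every trajectory. We use a variant of the modified Riccati recursion \cite{sinopoli} that is indexed by the attacker's savings. If it fails to produce an attack, a fixed point argument removes the index and leaves inequalities of the type (\ref{eq:lmi}), which determinants then exclude. Both of our constants have precedents. Quadratic functions approximate the joint spectral radius of two given matrices within a factor $\sqrt2$ \cite{bn}. The constant $\sqrt{en}$ appears in Sch\"affer's inequality $|\det F|\,\|F^{-1}\|\leq\sqrt{en}\,\|F\|^{n-1}$ for induced norms of $n\times n$ matrices \cite{schaffer}. Our single-input sharpness proof uses an estimate that Szehr and Zarouf \cite{sz} developed for that inequality.

Section~\ref{sec:model} formulates the problem, and Section~\ref{sec:design} determines when (\ref{eq:lmi}), (\ref{eq:rate}) are feasible for the unstable part. The attack is constructed in Section~\ref{sec:attack}. In Section~\ref{sec:main} we obtain the critical ratio, prove sharpness, and discuss event-triggering. Sections~\ref{sec:example} and~\ref{sec:conclusion} contain examples and concluding remarks.

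Throughout, $\mathbb{N}_0$ is the set of nonnegative integers, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $\mathbf{1}[\cdot]$ is an indicator. Symmetric matrices are ordered as quadratic forms, and all subspaces are real. An eigenvalue is called unstable if its modulus is at least $1$.

\section{Networked Control under Jamming Attacks}\label{sec:model}

In this section we define the critical ratio and the quantities in which it will be expressed.

\subsection{Control System and Critical Ratio}

Let $A\in\RR^{n\times n}$ and $B\in\RR^{n\times m}$, and consider
\begin{align}
x(t+1)=Ax(t)+Bu(t),\quad u(t)=(1-l(t))v(t),\label{eq:sys}
\end{align}
with $x(0)=x_0$. We assume that $(A,B)$ is stabilizable and that $A$ has an unstable eigenvalue. The failure indicator is $l(t)=\max\{l_{\mathrm R}(t),\lJ(t)\}$, where $l_{\mathrm R}(t),\lJ(t)\in\{0,1\}$ mark random losses and jamming. This is the protocol of \cite{cih15} with an attempt at every step. A \emph{controller} is any rule that determines $v(t)$ from $x(0),\ldots,x(t)$ and $l(0),\ldots,l(t-1)$. Let $L(k)\triangleq\sum_{t=0}^{k-1}l(t)$.

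\begin{definition}
A ratio $\rho\in[0,1)$ is \emph{tolerable} if, for each $\kappa\geq0$, some controller achieves $x(t)\to0$ for all $x_0$ and all sequences $l(\cdot)$ such that
\begin{align}
L(k)\leq\kappa+\rho k,\quad k\in\mathbb{N}_0.\label{eq:budget}
\end{align}
The \emph{critical ratio} $\rc$ is the supremum of the tolerable ratios.
\end{definition}

The controller may depend on $\rho$ and $\kappa$, and no rate of convergence is required. An \emph{attack strategy} is a rule that determines $\lJ(t)$ from $x(0),\ldots,x(t)$.

\subsection{Quotients of the Plant}

For a nonzero $A\T$-invariant subspace $S$, let
\begin{align*}
d(S)\triangleq\dim S,\qquad r(S)\triangleq\dim B\T S.
\end{align*}
If the columns of $U$ form an orthonormal basis of $S$, then $U\T A=A_SU\T$ with $A_S\triangleq U\T AU$. Hence $U\T x$ obeys (\ref{eq:sys}) with the matrices $A_S$ and $B_S\triangleq U\T B$. We call $(A_S,B_S)$ a \emph{quotient} of the plant. It has dimension $d(S)$ and input rank $r(S)$.

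For $a\geq1$, let $S_a$ be the spectral subspace of $A\T$ for the eigenvalues of modulus at least $a$, and define
\begin{align}
R(a)\triangleq\min\Big\{\frac{r(S)}{d(S)}\colon\{0\}\neq S\subseteq S_a,\ A\T S=S\Big\},\label{eq:R}
\end{align}
with $R(a)\triangleq1$ if $S_a=\{0\}$. The quotient given by $S_1$ is the \emph{unstable part} of the plant. Stabilizability implies $r(S)\geq1$ in (\ref{eq:R}).

For $P\geq0$, define the symmetric matrix $\Gamma(P)$ by
\begin{align*}
x\T\Gamma(P)x\triangleq\min_{u\in\RR^m}(x+Bu)\T P(x+Bu).
\end{align*}
The map $\Gamma$ is monotone, satisfies $0\leq\Gamma(P)\leq P$, and is continuous on positive-definite matrices. We need two elementary facts on determinants.

\begin{lemma}\label{lem:det}
(a) If $P>0$, $a\geq0$, $b>0$, and $r=\rank B$, then
$\det(a\Gamma(P)+bP)=(a+b)^{n-r}b^r\det P$.

(b) Let $F$ be a linear map of a $d$-dimensional space with a positive-definite quadratic form $Q$. If $Q(Fy)\leq\varphi Q(y)$ for all $y$, and $Q(Fy)\leq\beta Q(y)$ on a subspace of codimension $r$, then $(\det F)^2\leq\beta^{d-r}\varphi^r$.
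\end{lemma}

\begin{proof}
For (a), note that $\Gamma(P)=P^{1/2}(I-\Pi)P^{1/2}$, where $\Pi$ is the orthogonal projection onto $\im P^{1/2}B$. For (b), apply Hadamard's inequality in a $Q$-orthonormal basis whose first $d-r$ vectors lie in the subspace.
\end{proof}

\section{Conditions for Feasibility of the Quadratic Design}\label{sec:design}

We begin with the ratios that the design of \cite{cih15} can reach.

\begin{proposition}\label{prop:design}
Suppose that all eigenvalues of $A$ are unstable, and let $\rho\in[0,1)$. There exist $K$, $P>0$, $\beta\in(0,1)$, and $\varphi\geq1$ satisfying (\ref{eq:lmi}), (\ref{eq:rate}) if and only if $\rho<R(1)$.
\end{proposition}

\begin{proof}
Suppose that (\ref{eq:lmi}), (\ref{eq:rate}) hold, and let $Q\triangleq P^{-1}$. Since transposition preserves $\|\cdot\|$, we have $AQA\T\leq\varphi Q$ and $(A+BK)Q(A+BK)\T\leq\beta Q$. Let $S$ attain $R(1)$. The maps $A\T$ and $(A+BK)\T$ agree on $S\cap\ker B\T$, which has codimension $r(S)$ in $S$. By Lemma~\ref{lem:det}(b),
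\begin{align*}
1\leq(\det A_S)^2\leq\beta^{d(S)-r(S)}\varphi^{r(S)}.
\end{align*}
Thus the left side of (\ref{eq:rate}), which increases with $\rho$, is nonnegative at $R(1)$. It follows that $\rho<R(1)$.

Conversely, let $\rho<\sigma<R(1)$. Choose $w>1$ with $w^{R(1)-\sigma}>(\det A)^2$, and set $\beta\triangleq w^{-\sigma}$, $\varphi\triangleq w^{1-\sigma}$. Then (\ref{eq:rate}) holds, and every nonzero $A\T$-invariant $S$ satisfies
\begin{align}
\beta^{d(S)-r(S)}\varphi^{r(S)}=w^{r(S)-\sigma d(S)}>(\det A_S)^2.\label{eq:strict}
\end{align}
Define
\begin{align*}
\Phi(P)\triangleq A\T\big((\beta^{-1}-\varphi^{-1})\Gamma(P)+\varphi^{-1}P\big)A,
\end{align*}
and let $P_0=0$, $P_{k+1}=I+\Phi(P_k)$. This sequence is nondecreasing.

Suppose that it is unbounded, and let $P\neq0$ be a limit point of $P_k/\|P_k\|$. In the inequality $x\T P_kx\leq\|x\|^2+x\T\Phi(P_k)x$, bound the minimum defining $\Gamma$ by its value at a fixed $u$. Dividing by $\|P_k\|$, taking the limit, and then minimizing over $u$ gives $P\leq\Phi(P)\leq\beta^{-1}A\T PA$. Hence $S\triangleq\im P$ satisfies $S\subseteq A\T S$, so $S=A\T S$. Write $P=UP_SU\T$ with $P_S>0$. The inequality $P\leq\Phi(P)$ becomes the same inequality for $P_S$ and $(A_S,B_S)$. Taking determinants with Lemma~\ref{lem:det}(a) contradicts (\ref{eq:strict}).

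Therefore $P_k$ converges to some $P\geq I$ with $P=I+\Phi(P)$. Now $\Phi(P)$ dominates both $\varphi^{-1}A\T PA$ and $\beta^{-1}A\T\Gamma(P)A$. Moreover, $A\T\Gamma(P)A=(A+BK)\T P(A+BK)$ for $K\triangleq-(B\T PB)^{\dagger}B\T PA$, where $\dagger$ denotes the pseudoinverse. This proves (\ref{eq:lmi}).
\end{proof}

\section{An Attack Strategy against All Controllers}\label{sec:attack}

Infeasibility of (\ref{eq:lmi}), (\ref{eq:rate}) does not by itself produce an attack. In this section we construct one for the quotients that attain the minimum in (\ref{eq:R}).

Let $r\triangleq\rank B$. We call $(A,B)$ \emph{balanced} if $A$ is invertible, $r\geq1$, and $r(S)/d(S)\geq r/n$ for every nonzero $A\T$-invariant $S$. This is a semistability condition of the kind studied in \cite{king}. For an $A$-invariant subspace $W$, let $s(W)\triangleq\dim(W\cap\im B)$. The subspace $W^\perp$ is $A\T$-invariant, and $\dim B\T W^\perp=r-s(W)$. Hence a balanced pair satisfies
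\begin{align}
s(W)\leq\frac rn\dim W.\label{eq:sub}
\end{align}

For $\sigma\in(0,1)$, define
\begin{align*}
E(\sigma)\triangleq\sigma^{-1}(1-\sigma)^{-(1-\sigma)/\sigma}.
\end{align*}
This function is strictly decreasing, since $(\ln E)'=\sigma^{-2}\ln(1-\sigma)$. As $\sigma\ln E(\sigma)$ is the binary entropy and $-\ln(1-\sigma)<\sigma/(1-\sigma)$, we also have
\begin{align}
1<E(\sigma)^\sigma\leq2,\qquad E(\sigma)<e/\sigma.\label{eq:E}
\end{align}

\begin{theorem}\label{thm:attack}
Let $(A,B)$ be balanced and $\sigma\in(r/n,1)$. Suppose that
\begin{align}
\det(A|_W)^2>E(\sigma)^{s(W)}\label{eq:cond}
\end{align}
for every nonzero $A$-invariant subspace $W$. Then there exist $\kappa\geq0$, $c>0$, $\gamma>1$, and an attack strategy such that, for all $x_0\neq0$ and all sequences $v(\cdot)$ and $l_{\mathrm R}(\cdot)$,
\begin{align}
\sum_{t=i}^{i+k-1}\lJ(t)&\leq\kappa+\sigma k,\quad i,k\in\mathbb{N}_0,\label{eq:window}\\
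\|x(t)\|&\geq c\gamma^t\|x_0\|,\quad t\in\mathbb{N}_0.\label{eq:growth}
\end{align}
\end{theorem}

The two sides of (\ref{eq:cond}) take finitely many values as $W$ varies. After decreasing $\sigma$ slightly, we may therefore assume that $\sigma=p/q$ with positive integers $p<q$, and fix $\mu>1$ such that
\begin{align}
\det(A|_W)^2>\mu^{\dim W}E(\sigma)^{s(W)}\label{eq:mu}
\end{align}
for all these $W$. The attacker records its savings in the counter
\begin{align}
j(t+1)=j(t)+p-q\,\lJ(t).\label{eq:counter}
\end{align}
For $j\in\mathbb{Z}$, set $P_{0,j}\triangleq0$ and
\begin{align}
P_{k+1,j}\triangleq{}&\mathbf{1}[j\geq0]I+\frac{1-\sigma}{\mu}A\T\Gamma(P_{k,j+p})A\nonumber\\
&+\frac\sigma\mu A\T P_{k,j+p-q}A.\label{eq:rec}
\end{align}
By induction, $P_{k,j}$ is positive semidefinite and nondecreasing in both indices. The recursion rewards the attacker for a large state only when the counter is nonnegative. The next lemma shows that the reward is nevertheless unbounded in every direction.

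\begin{lemma}\label{lem:blowup}
Under the hypotheses of Theorem~\ref{thm:attack}, $\lambda_{\min}(P_{k,0})\to\infty$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Suppose not. For $j\geq0$ and $k\geq1$ we have $P_{k,j}\geq I$. By monotonicity, the limits $Q_j\triangleq\lim_{k\to\infty}P_{k,j}^{-1}$ exist, with $Q_0\geq Q_1\geq\cdots\geq0$ and $Q_0\neq0$. We reach a contradiction in four steps.

\emph{Step 1: Linear inequalities.} Let $j\geq q$, $y\in\ker B\T$, and $z\in\RR^n$. Given $x$, let $u$ minimize $(Ax+Bu)\T P_{k,j+p}(Ax+Bu)$. Since $(y+z)\T Ax=y\T(Ax+Bu)+z\T Ax$, the Cauchy--Schwarz inequality and (\ref{eq:rec}) bound $((y+z)\T Ax)^2$ by
\begin{align*}
\mu\Big(\frac{y\T P_{k,j+p}^{-1}y}{1-\sigma}+\frac{z\T P_{k,j+p-q}^{-1}z}{\sigma}\Big)\,x\T P_{k+1,j}x.
\end{align*}
Maximizing over $x\T P_{k+1,j}x=1$ and letting $k\to\infty$, we get
\begin{align}
&(y+z)\T AQ_jA\T(y+z)\nonumber\\
&\qquad\leq\frac{\mu}{1-\sigma}y\T Q_{j+p}y+\frac\mu\sigma z\T Q_{j+p-q}z.\label{eq:Q}
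\end{align}

\emph{Step 2: A bound on the decay of $Q_j$.} We claim that there exists $\epsilon>0$ with
\begin{align}
\epsilon\tr Q_j\leq\tr Q_{j+1}\leq\tr Q_j,\quad j\geq0.\label{eq:ratio}
\end{align}
Take $\kappa_0$ and $c_0$ from Lemma~\ref{lem:survive} in the Appendix. As $\sigma>r/n$, there is a positive integer $h$ with $ph-q(\kappa_0+rh/n)\geq1$.

Start from a unit vector $x(0)$ and from $j(0)=j$, and run the system for $h$ steps without random losses. Let the attacker use the strategy of Lemma~\ref{lem:survive}, and let the controller use at time $t$ an input that attains the minimum defining $\Gamma(P_{k+h-t-1,j(t)+p})$ at the point $Ax(t)$. By (\ref{eq:rec}), the numbers $V_t\triangleq x(t)\T P_{k+h-t,j(t)}x(t)$ satisfy $V_t\geq\delta V_{t+1}$, where $\delta\triangleq\min\{\sigma,1-\sigma\}/\mu$. Furthermore, $j(h)\geq j+1$ and $\|x(h)\|\geq c_0^h$. Consequently,
\begin{align*}
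\lambda_{\min}(P_{k+h,j})\geq(\delta c_0^2)^h\lambda_{\min}(P_{k,j+1}).
\end{align*}
Letting $k\to\infty$ gives $\|Q_{j+1}\|\geq(\delta c_0^2)^h\|Q_j\|$. Thus (\ref{eq:ratio}) holds with $\epsilon\triangleq(\delta c_0^2)^h/n$.

\emph{Step 3: Removal of the counter.} Let $\mathcal C$ be the set of all sequences $(Q_j)_{j\geq0}$ of positive-semidefinite matrices that satisfy $\tr Q_0=1$, (\ref{eq:ratio}), and (\ref{eq:Q}) for $j\geq q$. It is nonempty by Steps 1 and 2, after a normalization. It is also convex, and compact in the product topology. The map $(Q_j)\mapsto(Q_{j+1}/\tr Q_1)$ sends $\mathcal C$ to itself and is continuous because $\tr Q_1\geq\epsilon$.

By the Schauder--Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. Here a fixed point has the form $Q_j=\zeta^jQ$ with $\zeta>0$, $Q\geq0$, and $\tr Q=1$. Define
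\begin{align*}
a\triangleq(1-\sigma)\zeta^{-p}/\mu,\qquad b\triangleq\sigma\zeta^{q-p}/\mu.
\end{align*}
Then (\ref{eq:Q}) reads
\begin{align*}
(y+z)\T AQA\T(y+z)\leq a^{-1}y\T Qy+b^{-1}z\T Qz.
\end{align*}
We first take $y=0$, and then $y=\frac{a}{a+b}w$, $z=\frac{b}{a+b}w$ with $w\in\ker B\T$. This yields
\begin{align}
AQA\T&\leq b^{-1}Q,\label{eq:two1}\\
w\T AQA\T w&\leq(a+b)^{-1}w\T Qw,\quad w\in\ker B\T.\label{eq:two2}
\end{align}

\emph{Step 4: Determinants.} By (\ref{eq:two1}), the nonzero subspace $W\triangleq\im Q$ is $A$-invariant. Write $d\triangleq\dim W$ and $s\triangleq s(W)$. On $\RR^n/W^\perp$ the form $Q$ is positive definite, $A\T$ induces a map with determinant $\det(A|_W)$, and the image of $\ker B\T$ has codimension $s$. Lemma~\ref{lem:det}(b), (\ref{eq:two1}), and (\ref{eq:two2}) give
\begin{align}
\det(A|_W)^{-2}&\geq(a+b)^{d-s}b^s\nonumber\\
&=(a+b)^{d-s/\sigma}\big((a+b)^{1-\sigma}b^\sigma\big)^{s/\sigma}.\label{eq:split}
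\end{align}
Since $\sigma q=p$, the weighted arithmetic--geometric mean inequality shows that $a+b\geq1/\mu$. We also have
\begin{align*}
(a+b)^{1-\sigma}b^\sigma\geq a^{1-\sigma}b^\sigma=E(\sigma)^{-\sigma}/\mu.
\end{align*}
Finally, $d-s/\sigma>0$ by (\ref{eq:sub}). Hence (\ref{eq:split}) is at least $\mu^{-d}E(\sigma)^{-s}$, which contradicts (\ref{eq:mu}).
\end{proof}

\emph{Proof of Theorem~\ref{thm:attack}:}
Fix $\gamma\in(1,\sqrt\mu)$. By Lemma~\ref{lem:blowup}, there is a horizon $T$ such that
\begin{align*}
P_{T,0}\geq\Big(1+\sum_{t=0}^\infty(\gamma^2/\mu)^t\Big)I.
\end{align*}
The attack proceeds in rounds. To describe one round, we count time from its start, where $x(0)\neq0$, and set $j(0)=0$. At time $t<T$, the attacker jams exactly when
\begin{align}
&x(t)\T A\T P_{T-t-1,j(t)+p-q}Ax(t)\nonumber\\
&\qquad>x(t)\T A\T\Gamma(P_{T-t-1,j(t)+p})Ax(t),\label{eq:rule}
\end{align}
and it updates the counter by (\ref{eq:counter}). Let
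\begin{align*}
V_t\triangleq x(t)\T P_{T-t,j(t)}x(t),\quad e_t\triangleq\mathbf{1}[j(t)\geq0]\|x(t)\|^2.
\end{align*}
The round ends at the first $t\geq1$ with $e_t>\gamma^{2t}\|x(0)\|^2$.

Whatever input reaches the plant at an unjammed step, including zero after a random loss, $V_{t+1}$ is at least the larger side of (\ref{eq:rule}). It is thus at least the weighted mean of the two sides that appears in (\ref{eq:rec}), so $V_{t+1}\geq\mu(V_t-e_t)$. If the round has not ended before time $t\leq T$, then
\begin{align}
\mu^{-t}V_t\geq V_0-\sum_{i=0}^{t-1}\mu^{-i}e_i\geq\|x(0)\|^2.\label{eq:round}
\end{align}
Since $V_T=0$, the round ends before time $T$. Only finitely many matrices $P_{T-t,j(t)}$ can occur, so (\ref{eq:round}) also gives $\|x(t)\|\geq c_1\|x(0)\|$ during the round, for a constant $c_1>0$.

If the round has length $t$, then $\|x(t)\|>\gamma^t\|x(0)\|$ and $j(t)\geq0$. The latter means that at most $\sigma t$ of its steps were jammed. The attacker now starts the next round. Concatenating the rounds gives (\ref{eq:growth}) with $c=c_1\gamma^{-T}$. Any time interval consists of complete rounds and at most two incomplete ones, so (\ref{eq:window}) holds with $\kappa=2T$. $\hfill\square$

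\vskip 5pt
The rule (\ref{eq:rule}) compares two quadratic forms of the current state. It uses neither the control law nor the content of the control packet. Randomizing the controller therefore offers no protection against it.

\section{The Critical Jamming Ratio}\label{sec:main}

We now combine the design and the attack.

\begin{theorem}\label{thm:main}
Consider (\ref{eq:sys}) with $(A,B)$ stabilizable and with $\nu\geq1$ unstable eigenvalues, counted with multiplicity.

(a) We have $R(1)\leq\rc\leq R(\sqrt2)$. In particular, if no eigenvalue satisfies $1\leq|\lambda|<\sqrt2$, then $\rc=R(1)$.

(b) Suppose that $m=1$ and that no eigenvalue lies on the unit circle. Let $M$ be the product of the moduli of the unstable eigenvalues. Then
\begin{align}
\frac1\nu\leq\rc\leq\max\Big\{\frac1\nu,\frac e{M^2}\Big\}.\label{eq:single}
\end{align}
In particular, $\rc=1/\nu$ if $M\geq\sqrt{e\nu}$. For $\nu\geq2$, the weaker condition $M^2\geq\nu^\nu/(\nu-1)^{\nu-1}$ suffices.
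\end{theorem}

\begin{proof}
(a) Let $\rho<R(1)$. Apply Proposition~\ref{prop:design} to the unstable part, whose state we denote by $y$, and set $v(t)=Ky(t)$. By (\ref{eq:lmi}),
\begin{align}
y(k)\T Py(k)\leq\beta^{k-L(k)}\varphi^{L(k)}y(0)\T Py(0).\label{eq:decay}
\end{align}
Under (\ref{eq:rate}) and (\ref{eq:budget}), this tends to zero. The remaining modes are stable and are driven by an input that tends to zero, so $x(t)\to0$. Hence $\rc\geq R(1)$.

For the upper bound, we may assume that $R(\sqrt2)<1$. Let $S$ attain $R(\sqrt2)$, and let $\sigma\in(R(\sqrt2),1)$. The invariant subspaces of $A_S\T$ correspond to those of $A\T$ within $S$, so $(A_S,B_S)$ is balanced. For each nonzero $A_S$-invariant $W$, (\ref{eq:sub}) and (\ref{eq:E}) give
\begin{align*}
E(\sigma)^{s(W)}<E(\sigma)^{\sigma\dim W}\leq2^{\dim W}\leq\det(A_S|_W)^2.
\end{align*}
Thus Theorem~\ref{thm:attack} applies to this quotient. With $l_{\mathrm R}\equiv0$, it produces for each controller and each $x_0\notin S^\perp$ a sequence that satisfies (\ref{eq:budget}) with ratio $\sigma$ and a fixed $\kappa$, and along which $\|x(t)\|\to\infty$. So $\sigma$ is not tolerable.

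(b) Every subspace in (\ref{eq:R}) has $r(S)=1$. Hence $R(1)=1/\nu$ and the unstable part is balanced. The case $\nu=1$ follows from (a). For $\nu\geq2$, (\ref{eq:sub}) gives $s(W)=0$ for each proper invariant subspace $W$ of the unstable part. For nonzero such $W$, (\ref{eq:cond}) holds because the eigenvalues lie outside the unit circle. For the whole space, (\ref{eq:cond}) reads $M^2>E(\sigma)$. Therefore no $\sigma\in(1/\nu,1)$ with $E(\sigma)<M^2$ is tolerable. Now (\ref{eq:single}) follows from (\ref{eq:E}). The last claim follows because $E$ is strictly decreasing and $E(1/\nu)=\nu^\nu/(\nu-1)^{\nu-1}$.
\end{proof}

If $A$ has distinct eigenvalues, it has finitely many invariant subspaces, and almost every $B$ gives $r(S)=\min\{m,d(S)\}$ for all of them. Thus $R(1)=\min\{1,m/\nu\}$ for almost every plant.

Theorem~\ref{thm:main} also applies to the probabilistic network model of \cite{cih15}, in which $\sum_k\mathbb{P}[L(k)>\rho k]<\infty$. That condition implies $\limsup_kL(k)/k\leq\rho$ almost surely, so (\ref{eq:decay}) gives almost sure convergence for $\rho<R(1)$. Conversely, an attack satisfying (\ref{eq:window}), without random losses, belongs to that model for every $\rho>\sigma$.

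\subsection{Sharpness of the Eigenvalue Conditions}

The next result shows that the constant $\sqrt2$ and the order $\sqrt\nu$ cannot be improved.

\begin{theorem}\label{thm:sharp}
(a) For every $c\in(1,\sqrt2)$, there is a stabilizable plant whose eigenvalues all have modulus $c$ and for which $\rc>1/2\geq R(1)$. A static linear gain tolerates a ratio above $1/2$.

(b) There is an absolute constant $c_*>0$ with the following property. If $(A,B)$ is controllable, $m=1$, and $A$ has characteristic polynomial $(z-\lambda)^n$ with $\lambda>1$ and $M=\lambda^n<c_*\sqrt n$, then $\rc>1/n=R(1)$.
\end{theorem}

\begin{proof}
(a) For $g>1$ and an integer $N\geq2$, let $G_1=\cdots=G_{N-1}=G$, where
\begin{align*}
G\triangleq\begin{bmatrix}1&1\\g&-g\end{bmatrix},\quad
G_N\triangleq\begin{bmatrix}\cos\alpha&-\sin\alpha\\g\sin\alpha&g\cos\alpha\end{bmatrix}.
\end{align*}
The trace of $G_NG^{N-1}$ is negated when $\alpha$ increases by $\pi$, so we can choose $\alpha$ to make it zero. The two eigenvalues of this product then have the same modulus, namely $(2^{N-1}g^N)^{1/2}$. Consider the plant with states $x_1,\ldots,x_N\in\RR^2$, indexed cyclically, and
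\begin{align*}
x_{i+1}(t+1)=\omega G_ix_i(t)+[0,\ 1]\T u_i(t),
\end{align*}
where $\omega\triangleq c\,g^{-1/2}2^{-(N-1)/(2N)}$. The matrix $A^N$ is block diagonal, with blocks similar to $\omega^NG_NG^{N-1}$. Hence all eigenvalues of $A$ have modulus $c$. Taking $S=\RR^{2N}$ in (\ref{eq:R}) gives $R(1)\leq1/2$.

Let $K$ cancel the second row of each block $\omega G_i$. In the matrix norm induced by the $\ell^1$ norm, $\|A+BK\|_1\leq\omega$ and $\|A\|_1\leq\omega(1+g)$. Therefore
\begin{align*}
\|x(k)\|_1\leq\omega^k(1+g)^{L(k)}\|x_0\|_1.
\end{align*}
As $g,N\to\infty$, we have $\omega(1+g)^{1/2}\to c/\sqrt2<1$. For large $g$ and $N$, the gain $K$ thus stabilizes the plant and tolerates some ratio above $1/2$.

(b) We use the following case of \cite[Lemma 1]{sz}: there exists $C_0>0$ such that, for every $n\geq1$, all Taylor coefficients at $0$ of $(1-z^2)\big(\frac{z-1/2}{1-z/2}\big)^n$ have modulus at most $C_0/\sqrt n$. Consequently,
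\begin{align*}
f(z)\triangleq(1-z^2)\Big(\frac{1-2z}{1-z/2}\Big)^n=1+\sum_{k\geq1}f_kz^k,\quad|z|<2,
\end{align*}
satisfies $|f_k|\leq C\triangleq C_02^n/\sqrt n$.

Let $F\triangleq2A/\lambda$, whose only eigenvalue is $2$, and define
\begin{align*}
\|x\|_*\triangleq\min\Big\{\sup_k|w_k|\colon x=-\sum_{k\geq0}F^{-k-1}Bw_k\Big\},
\end{align*}
where $(w_k)$ ranges over bounded real sequences. By controllability and $\sum_k\|F^{-k}\|<\infty$, this is a norm, and a diagonal argument shows that the minimum is attained. Since $(I-2F^{-1})^n=0$, we have $f(F^{-1})B=0$, and so $\|B\|_*\leq C$.

Let $(w_k)$ attain $\|x\|_*$. The shifted sequence represents $Fx+Bw_0$. Hence
\begin{align*}
\|Fx+Bw_0\|_*\leq\|x\|_*,\qquad\|Fx\|_*\leq(1+C)\|x\|_*.
\end{align*}
The state feedback $v=\lambda w_0/2$ therefore achieves
\begin{align*}
\|x(k)\|_*\leq(\lambda/2)^k(1+C)^{L(k)}\|x_0\|_*.
\end{align*}
With $c_*\triangleq1/(1+C_0)$, we have $(\lambda/2)^n(1+C)\leq\lambda^n(1+C_0)/\sqrt n<1$. Thus some ratio above $1/n$ is tolerable.
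\end{proof}

\subsection{Event-Triggered Packet Exchanges}

In the full protocol of \cite{cih15}, attempts take place at times $\tau_i$ with $\tau_0=0$ and $1\leq\tau_{i+1}-\tau_i\leq\theta$. Until the next attempt, the input is held after a success and is zero after a failure. The jamming ratio is counted over attempts. By \cite[Section III]{cih15}, the design in Proposition~\ref{prop:design} works for every $\theta$.

The upper bounds in Theorem~\ref{thm:main}, however, do not extend to arbitrary triggering rules. Let
\begin{align*}
A=\lambda\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad K=[0,\ -\lambda].
\end{align*}
Make the next attempt one step after a success and two steps after a failure. Since $A^2=\lambda^2I$ and $(A+BK)^2=0$, the second success brings the state to zero. Every ratio below $1$ is then tolerated, although $\rc=1/2$ for $\lambda\geq\sqrt2$. For a single input and sufficiently strong instability, such an improvement requires a linear dependence like that between $B$ and $A^2B$.

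\begin{proposition}\label{prop:trigger}
Let $m=1$, $n\geq2$, and $\theta\geq1$. Suppose that $A_0$ is invertible and that any $n$ of the vectors $B,A_0B,\ldots,A_0^{(n-1)\theta}B$ are linearly independent. Let $A=\lambda A_0$. For all sufficiently large $\lambda$, there is an attack that jams at most one in any $n$ consecutive attempts and forces $\|x(\tau_i)\|\to\infty$ for all $x_0\neq0$, all inputs, and all attempt times with gaps at most $\theta$.
\end{proposition}

\begin{proof}
Let $b\triangleq A_0^{-1}B$ and $b_h\triangleq\sum_{k=0}^{h-1}(\lambda A_0)^{-k}b$ for $1\leq h\leq\theta$. Then $b_h\to b$ as $\lambda\to\infty$. With $h_i\triangleq\tau_{i+1}-\tau_i$ and $\xi_i\triangleq\lambda^{-\tau_i}x(\tau_i)$, we have
\begin{align}
\xi_{i+1}=A_0^{h_i}(\xi_i+w_ib_{h_i}),\label{eq:xi}
\end{align}
where the scalar $w_i$ is zero after a failure. The attacker jams attempt $i$ exactly when $\mathrm{dist}(\xi_i,\RR b)<\epsilon\|\xi_i\|$.

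Suppose that attempts $i$ and $i+k$ are both jammed, with $1\leq k<n$, and put $t_j\triangleq\tau_{i+j}-\tau_i$. By (\ref{eq:xi}), the $k+1$ vectors
\begin{align*}
\frac{\xi_i}{\|\xi_i\|},\quad A_0^{-t_j}b_{h_{i+j}}\ (0<j<k),\quad A_0^{-t_k}\frac{\xi_{i+k}}{\|\xi_{i+k}\|}
\end{align*}
are linearly dependent. As $\epsilon\to0$ and $\lambda\to\infty$, their directions approach those of $A_0^{-t_j}b$, $0\leq j\leq k$, which are independent by hypothesis. Only finitely many tuples $(t_j)$ are possible. Hence we can fix $\epsilon\in(0,1)$ so that no such pair of attempts exists when $\lambda$ is large.

For large $\lambda$, an unjammed attempt has $\mathrm{dist}(\xi_i,\RR b_{h_i})\geq\epsilon\|\xi_i\|/2$. Thus (\ref{eq:xi}) gives $\|\xi_{i+1}\|\geq c\|\xi_i\|$ at every attempt, with $c>0$ independent of $\lambda$. It follows that $\|x(\tau_i)\|\geq(c\lambda)^i\|x_0\|$, which diverges for $\lambda>1/c$.
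\end{proof}

For these plants, the event-triggered design of \cite{cih15} handles every ratio below $1/n$, and no triggering rule with gaps at most $\theta$ handles $1/n$. Here the required size of $\lambda$ depends on $A_0$, $B$, and $\theta$.

\section{Numerical Examples}\label{sec:example}

The plant studied in \cite{cih15} is
\begin{align*}
A=\begin{bmatrix}1&0.1\\-0.5&1.1\end{bmatrix},\quad B=\begin{bmatrix}0.1\\1.2\end{bmatrix},
\end{align*}
for which a design with $\rho=0.4$ is reported. Its eigenvalues are nonreal, with $M=\det A=1.15$. By Proposition~\ref{prop:design}, (\ref{eq:lmi}) and (\ref{eq:rate}) are feasible exactly for $\rho<1/2$. The plant is too weakly unstable for our exact formula, but $E(0.93)<1.314<M^2$, so Theorem~\ref{thm:attack} gives $\rc\leq0.93$.

Now let the same plant attempt an exchange at every fifth step and hold the input in between. This is (\ref{eq:sys}) for the controllable pair $(A^5,(I+A+\cdots+A^4)B)$. Here $M^2=1.15^{10}>4$, so $\rc=1/2$ exactly.

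The single-input condition becomes mild in higher dimensions. A controllable single-input plant of order $50$ whose eigenvalues all have modulus $1.06$ satisfies $M^2>339>50e$. Its critical ratio is therefore $0.02$, whatever the arguments of the eigenvalues.

Finally, let $A=\mathrm{diag}(2,3,4)$ and $m=2$. The invariant subspaces are the coordinate subspaces. If the rows of $B$ are $(1,0)$, $(0,1)$, $(1,1)$, then $\rc=2/3$. If the last row is changed to $(0,1)$, the plant remains controllable, but two modes share one input direction and $\rc=1/2$.

\section{Conclusion}\label{sec:conclusion}

For packet exchanges at every step and zero input after a failure, we obtained the critical jamming ratio of every stabilizable plant whose unstable eigenvalues have modulus at least $\sqrt2$. For these plants, a static gain certified by one quadratic function tolerates any prescribed ratio below the critical one, and the constant $\sqrt2$ is optimal. For single-input plants without eigenvalues on the unit circle, the same holds when $M\geq\sqrt{e\nu}$. We have not determined the critical ratio of the remaining plants, nor whether $\rc$ itself is tolerable in general. Extending Proposition~\ref{prop:trigger} to several inputs is another direction for future work.

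\appendix

The lemma below was used in Step 2 of the proof of Lemma~\ref{lem:blowup}. It shows that jamming at the ratio $r/n$ limits how fast any controller can reduce the state. The size of its constants does not affect the eigenvalue conditions of the paper.

\begin{aplemma}\label{lem:survive}
Let $(A,B)$ be balanced with $r<n$. There exist $\kappa_0\geq0$, $c_0>0$, and an attack strategy such that, for all $x_0\neq0$, all inputs, and all $k\in\mathbb{N}_0$,
\begin{align*}
\sum_{t=0}^{k-1}\lJ(t)\leq\kappa_0+\frac rnk,\qquad\|x(k)\|\geq c_0^k\|x_0\|.
\end{align*}
\end{aplemma}

\begin{proof}
Let $\mathcal N\triangleq\ker B\T$. By a \emph{chain} we mean a nondecreasing family $Z=(Z_j)_{j\in\mathbb Z}$ of subspaces of $\RR^n$ with $Z_j=\{0\}$ for $j<0$. Its value for large $j$ is denoted by $Z_\infty$. Define a new chain $Z'$ by
\begin{align*}
Z'_j\triangleq A\T\big(Z_{j+r-n}+(Z_{j+r}\cap\mathcal N)\big),\quad j\geq0.
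\end{align*}
We first find a chain $Y$ with $Y'=Y$ and $Y_\infty=\RR^n$.

Write $z_j\triangleq\dim Z_j$ and $b_j\triangleq\dim B\T Z_j$. The subspace in parentheses meets $\mathcal N$ in $Z_{j+r}\cap\mathcal N$, and its image under $B\T$ is $B\T Z_{j+r-n}$. Since $A$ is invertible,
\begin{align*}
\dim Z'_j=z_{j+r}-b_{j+r}+b_{j+r-n},\quad j\geq0.
\end{align*}
Summing over $j$ and telescoping, we obtain
\begin{align}
\sum_{j\geq0}(z_j-\dim Z'_j)={}&nb_\infty-rz_\infty\nonumber\\
&+\sum_{j=0}^{r-1}\dim(Z_j\cap\mathcal N),\label{eq:count}
\end{align}
where only finitely many terms on the left are nonzero.

Let $Y^0_j\triangleq\RR^n$ for $j\geq0$, and let $Y^{k+1}\triangleq(Y^k)'$. By induction, $Y^k_j$ is nonincreasing in $k$ and equals $\RR^n$ for $j\geq k(n-r)$. For each $j$ it is eventually constant in $k$, and the limits form a chain $Y$ with $Y'=Y$. In particular, $A\T Y_\infty=Y_\infty$.

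Apply (\ref{eq:count}) to $Y$. The left side is zero, and $nb_\infty\geq rz_\infty$ because the pair is balanced. Hence $Y_j\cap\mathcal N=\{0\}$ for $0\leq j<r$. Choose $k$ so large that $Y^k_j=Y_j$ for these $j$, and apply (\ref{eq:count}) to $Y^k$. Now $z_\infty=n$ and $b_\infty=r$, so the right side is zero. All terms on the left are nonnegative, and therefore $Y^{k+1}=Y^k$. It follows that $Y=Y^k$, so $Y_{j_0}=\RR^n$ for $j_0\triangleq k(n-r)$.

Next, let $|x|_j$ be the norm of the orthogonal projection of $x$ onto $Y_j$. For $j\geq0$, each unit vector $y\in Y_j$ can be written as $A\T(y_1+y_2)$ with $y_1\in Y_{j+r-n}$, $y_2\in Y_{j+r}\cap\mathcal N$, and $\|y_1\|+\|y_2\|\leq1/c_0$. The constant $c_0>0$ can be chosen independently of $y$ and $j$, because the chain contains only finitely many distinct subspaces. Since $y\T x=y_1\T Ax+y_2\T(Ax+Bu)$, we get
\begin{align}
\max\{|Ax|_{j+r-n},\,|Ax+Bu|_{j+r}\}\geq c_0|x|_j\label{eq:step}
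\end{align}
for all $x$, $u$, and $j\geq0$.

The attacker keeps an index with $i(0)=j_0$ and $i(t+1)=i(t)+r-n\,\lJ(t)$. It jams exactly when
\begin{align*}
|Ax(t)|_{i(t)+r-n}\geq c_0|x(t)|_{i(t)}.
\end{align*}
By (\ref{eq:step}) and induction, $|x(t)|_{i(t)}\geq c_0^t\|x_0\|>0$ for all $t$. This proves the bound on the state. It also forces $i(t)\geq0$, which is the bound on the number of jammed steps with $\kappa_0=j_0/n$.
\end{proof}

\end{document}
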